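\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\LOSS}{\mathrm{LOSS}}

\title{Radius allocation for online spatial matching:\\ the value of a heavy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform divides a budget of service radius among $n$ supply nodes before any location is known, and then serves $n$ demand nodes. All locations are independent and uniform in a $k$-dimensional cube. We ask how the budget should be divided when demand must be matched on arrival. We let $n$, and then the average normalized radius $b$, tend to infinity. Equal radii leave a fraction at least of order $b^{-k}$ unmatched under every policy. For $k\ge3$, the optimal unmatched fraction is $\exp(-(1+o(1))\kappa_k(1-1/k)^kb^k)$, where $\kappa_k$ is the volume of the unit ball. In these dimensions, allocations attaining this exponent converge after rescaling to a Pareto law of index $k$, and matching on arrival needs asymptotically $k/(k-1)$ times the budget needed in hindsight. For $k=2$, the optimal unmatched fraction is $\exp(-\Theta(b^{4/3}))$, both online and in hindsight.
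\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A delivery platform charges its drones before it knows where the day's orders will come from. The energy given to a drone fixes how far it can fly, so a limit on total energy is a limit on the sum of the service radii. Ameen and Yu~\cite{AY} study how to divide such a budget. They show that concentration is valuable when the budget is scarce, and that under a separation condition the more uniform of two allocations wins once both are scaled up far enough.

In their model, the platform sees every request before it makes any match. Often it cannot wait that long, and must commit a vehicle when an order is placed. This changes what a long radius is for. Early in the day, idle vehicles are plentiful and a short radius is enough. Late in the day, few vehicles and few requests are left, and they are far apart. A platform that chooses the radii can plan for this by equipping some vehicles for the end of the horizon. Our question is: \emph{How should a radius budget be divided when demand must be matched on arrival, and how much more budget does this require?}

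We keep the market of~\cite{AY}, with equally many supply and demand nodes placed independently and uniformly in a cube, and change only the timing of the matches. We measure the expected unmatched fraction, which we call the loss, in large markets with a large average normalized radius $b$. With equal radii, no policy can make the loss decay faster than $b^{-k}$. Suitably unequal radii make it exponentially small in a power of $b$.

Our first result finds the optimal exponent in dimensions $k\ge3$, and the shape of every allocation that attains it. A supply node that is still idle when a fraction $u$ of the demand remains needs a service volume proportional to $1/u$. Its radius is therefore proportional to $u^{-1/k}$. Since $\int_0^1u^{-1/k}\,du=k/(k-1)$, this is affordable under a radius budget. We show that this single constraint determines the answer to leading order, even though idle nodes compete for the same requests. In three dimensions, for example, matching on arrival costs asymptotically $50\%$ more budget than matching in hindsight.

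Our second result treats the plane, where imbalances at many length scales matter. A heavy-tailed allocation attains loss $\exp(-cb^{4/3})$ online. No allocation improves on the power $4/3$, even in hindsight.

\subsection{Related literature}

\paragraph{Allocating service ranges.}
The radius budget is analyzed in~\cite{AY}. Their grid matching can be run online and gives loss $O(b^{-k/2})$ for equal radii. Ameen, Sentenac and Yu~\cite{ASY} constrain total service volume instead, and prove a uniformity principle for bounded, sufficiently separated allocations. Both papers evaluate an allocation by its maximum matching. We know of no earlier work that optimizes a budgeted radius allocation for sequential demand. Outside matching, the heavy-tailed degrees of LT codes~\cite{Luby} serve a similar purpose: they keep a sequential process running to its end.

\paragraph{Online spatial matching.}
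Sentenac et al.~\cite{SNLMP} analyze greedy online matching on an interval with a common radius. Kanoria~\cite{Kan} minimizes the average matching distance, and shows that sequential demand changes it by at most a constant factor in balanced markets. There, distance is paid for after a match is chosen, whereas our radii are bought before locations are known. We borrow three ideas from this area. Our reserve of long-range nodes uses nested cubes, as in~\cite{AKT,Kan}. Our planar policy keeps a set of sites uniformly distributed, as in~\cite{GGPW,HPZ}. Our priority rule is a form of first-come-first-served matching~\cite{CKW}, which we analyze from the supply side as in~\cite{KVV}.

\paragraph{Matching random points in hindsight.}
The smallest common normalized radius that permits a perfect matching has order $(\log n)^{3/4}$ in the plane~\cite{LS} and $(\log n)^{1/k}$ for $k\ge3$~\cite{SY}. For $k\ge3$, Poisson processes can be matched with distance tails $\exp(-cr^k)$~\cite{HPPS}. The powers $4/3$ and $k$ in our hindsight benchmarks originate in these results. In the plane we use the upper bound of~\cite{LS} and the lower bound for up-right matching~\cite{Shor,RT}. Both are stated in Section~\ref{sec:plane}.

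\subsection{Problem setup}

Fix $k\ge2$, and let $\kappa_k$ be the volume of the unit ball. We rescale the model of~\cite{AY} so that $n$ supply nodes and $n$ demand nodes are independent and uniform in $H_n=[0,n^{1/k}]^k$. Before the locations are drawn, the platform chooses an allocation $\R=(r_1,\dots,r_n)\in[0,\infty)^n$ with $\sum_ir_i=nb$. Supply node $i$ can serve one demand node within distance $r_i$.

An \emph{online policy} knows $n$, the radii and all supply locations. It sees the demand nodes one at a time, and irrevocably matches or rejects each before seeing the next. It may use randomness. Let $\ell_n^{\on}(\R)$ be the infimum, over online policies, of the expected unmatched fraction. Let $\ell_n^{\off}(\R)$ be the expected unmatched fraction of a maximum matching. Define
\[
 \LOSS_n^{\on}(b):=\inf_{\sum_ir_i=nb}\ell_n^{\on}(\R),
 \qquad
 \LOSS_n^{\off}(b):=\inf_{\sum_ir_i=nb}\ell_n^{\off}(\R).
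\]
In the notation of~\cite{AY}, $\LOSS_n^{\off}(b)=1-\mathrm{OPT}_n(b)/n$. We write $|A|$ for volume and $B(x,r)$ for an open ball. Positive constants $c,C$ depend only on $k$, and constants with a subscript $\delta$ may also depend on $\delta$. They may change from line to line.

\subsection{Main results}

Let $r_1^\downarrow\ge\dots\ge r_n^\downarrow$ be the ordered radii. The \emph{profile} of an allocation and the \emph{Pareto profile} are
\[
 \phi_\R(u):=\frac{r^\downarrow_{\lceil un\rceil}}{b},
 \qquad
 \phi^*(u):=\Big(1-\frac1k\Big)u^{-1/k},
 \qquad 0<u\le1.
\]
Both integrate to one. Put $\gamma_k:=\kappa_k(1-1/k)^k$.

\begin{theorem}[Pareto allocation]\label{thm:pareto}
Let $k\ge3$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there is $b_0$ such that, for each fixed $b\ge b_0$ and all sufficiently large $n$,
\begin{align}
 e^{-(1+\eta)\gamma_kb^k}&\le\LOSS_n^{\on}(b)\le e^{-(1-\eta)\gamma_kb^k},\label{eq:on}\\
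 e^{-(1+\eta)\kappa_kb^k}&\le\LOSS_n^{\off}(b)\le e^{-(1-\eta)\kappa_kb^k}.\label{eq:off}
\end{align}
\item[(b)] For every $\varepsilon>0$ there are $\eta>0$ and $b_0$ such that, for each fixed $b\ge b_0$ and all sufficiently large $n$, every allocation with budget $nb$ and $\ell_n^{\on}(\R)\le e^{-(1-\eta)\gamma_kb^k}$ satisfies
\[
 \int_0^1|\phi_\R(u)-\phi^*(u)|\,du\le\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The cost of matching on arrival]
Since $\gamma_k(\frac{k}{k-1}b)^k=\kappa_kb^k$, the online exponent at budget $\frac k{k-1}b$ equals the hindsight exponent at budget $b$. Part (b) is a necessary condition only. Our construction alters the Pareto profile on a small fraction of the nodes, and we make no claim about the unaltered profile.
\end{remark}

\begin{theorem}[Planar allocation]\label{thm:plane}
Let $k=2$. There are constants $c,C,b_0>0$ such that, for each fixed $b\ge b_0$ and all sufficiently large $n$,
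\[
 e^{-Cb^{4/3}}\le\LOSS_n^{\off}(b)\le\LOSS_n^{\on}(b)\le e^{-cb^{4/3}}.
\]
\end{theorem}

\begin{remark}[Long radii are necessary]\label{rmk:equal}
Fix $r$ with $\kappa_kr^k\ge1$, and suppose that no radius exceeds $r$. Lemma~\ref{lem:deadline} below, with $j=1$ and $m=\lfloor n/(\kappa_kr^k)\rfloor$, gives
\[
 \ell_n^{\on}(\R)\ge\frac{1-o(1)}{e\,\kappa_kr^k}\qquad(n\to\infty).
\]
So the uniform allocation has online loss at least of order $b^{-k}$. The same holds whenever the radii are bounded by a fixed multiple of $b$.
\end{remark}

\paragraph{Discussion and comparison to~\cite{AY,ASY}.}
Every allocation majorizes the uniform one. Our results therefore show that, online and at large budgets, a more concentrated allocation reduces the loss by a factor larger than any power of $b$. This is consistent with the reversal theorem of~\cite{AY}. That theorem scales up two fixed shapes, and the more concentrated one leaves a fixed fraction of nodes with radius zero. Our shapes depend on $b$ and give almost every node a radius at least of order $b$.

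The uniformity principle for volume~\cite{ASY} also fails online. The planar allocation of Section~\ref{sec:plane-upper}, with parameter $p$, has mean service volume $V=O(p^{5/2})$ and loss $O(2^{-p/2})$. By Remark~\ref{rmk:equal}, equal volumes with the same mean lose at least about $1/(eV)$. We do not determine the constant in the planar exponent or the optimal planar profile.

\section{Proof of the Pareto allocation theorem}

We first bound each ordered radius from below. We then build an allocation in two parts. A \emph{core} contains most supply nodes and follows the Pareto profile. A small \emph{reserve} serves the demand that the core leaves. The lemmas are proved in Appendix~\ref{app:pareto}.

\subsection{Late demand forces a Pareto profile}

\begin{lemma}[Deadline bound]\label{lem:deadline}
For every allocation and all integers $1\le j\le m\le n$,
\[
 n\,\ell_n^{\on}(\R)\ge(m-j+1)\Big(1-\frac{\kappa_k(r_j^\downarrow)^k}{n}\Big)_+^m.
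\]
\end{lemma}

Fix $a\in(0,1/3)$ and $\beta>0$. Suppose that $\ell_n^{\on}(\R)\le e^{-\Lambda}$, where $\Lambda=\beta\gamma_kb^k$. Take $b$ large enough that $\Lambda':=\Lambda-2\log(1/a)\ge(1-a)\Lambda$. For $u\in[a,1-a]$, apply the lemma with $j=\lceil un\rceil$ and $m=\lceil(1+a)un\rceil$. Since $m-j+1\ge a^2n$,
\[
 \kappa_k(r_j^\downarrow)^k\ge n\big(1-e^{-\Lambda'/m}\big)\ge\frac{n\Lambda'}{m+\Lambda'}\ge\frac{(1-3a)\Lambda}{u}
\]
for all large $n$, uniformly in $u$ and $\R$. Equivalently,
\begin{equation}\label{eq:profile}
 \phi_\R(u)\ge\big((1-3a)\beta\big)^{1/k}\phi^*(u),\qquad a\le u\le1-a.
\end{equation}
If $\beta=1+\eta$ and $a$ is small, this contradicts $\int\phi_\R=1$. That proves the lower bound in~\eqref{eq:on}. If $\beta=1-\eta$, use $\int|\phi_\R-\phi^*|=2\int(\phi^*-\phi_\R)_+$. By~\eqref{eq:profile}, this is at most $\varepsilon$ when $a$ and $\eta$ are small, which proves part (b).

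\subsection{A small reserve serves the remaining demand}

For the constructions we use a \emph{Poisson market}. Its supply is a unit-rate Poisson process in $H_n$ with independent, identically distributed marks, and a node's radius is a bounded function of its mark. Neither this function nor the law of the marks depends on $n$. Its demand is an independent unit-rate Poisson process on $\mathbb R^k\times[0,1]$, where the last coordinate is the arrival time.

\begin{lemma}[Poisson reduction]\label{lem:poisson}
Let $k\ge2$. Suppose that the mean radius is less than $b$, and that an online policy for the Poisson market leaves at most $(\varepsilon+o(1))n$ supply nodes unmatched in expectation. Then $\limsup_n\LOSS_n^{\on}(b)\le\varepsilon$. The analogous statement holds in hindsight.
\end{lemma}

Fix an integer $J\ge10$ and put $\delta:=1/J$. Let $\Lambda$ be sufficiently large in terms of $k$ and $\delta$, and define $\rho$ by $\kappa_k\rho^k=\Lambda$. Tile $\mathbb R^k$ by a grid of cubes of diameter $\delta\rho$, called \emph{cells}. Each has volume $v=c_\delta\Lambda$.

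The core will be the set of nodes with certain marks, of intensity $1-q$ for some $q\in[\delta,3\delta]$. Let $S_{\rm core}(K)$ count its nodes in $K$. We call a matching of the core \emph{conservative} if every cube $K$ that is a union of cells and has side $L\ge\rho$ satisfies
\begin{equation}\label{eq:conservative}
 \#\{\text{demands in $K$ matched to the core}\}\le S_{\rm core}(K)+Y_K.
\end{equation}
Here $Y_K$ must be a sum of at most $C_\delta L^{k-1}$ independent terms $(S-D)_+$. In each term, $S$ and $D$ are independent Poisson variables with $\E D\ge\delta v$ and $\E S\le(1-\delta)\E D$.

\begin{lemma}[Reserve]\label{lem:reserve}
Let $k\ge3$, and suppose that the matching of the core is conservative. The other nodes can be given bounded radii that contribute at most $C\delta^{1-2/k}\rho$ to the mean radius. They can be matched online to the demands left by the core, so that at most $(3e^{-\Lambda}+o(1))n$ of them are unmatched in expectation.
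\end{lemma}

\subsection{The Pareto core attains the online exponent}

Each core node has a location $x$ and a \emph{release time} $s$. The pairs $(x,s)$ form a Poisson process of intensity $1-\delta$ on $H_n\times(\delta,1-\delta]$, so $q=3\delta-2\delta^2$. Define
\[
 r(s):=\rho(1-s)^{-1/k},\qquad V(s):=\kappa_kr(s)^k=\frac{\Lambda}{1-s}.
\]
The \emph{region} $U(x,s)$ is the union of the cells that meet $B(x,r(s))$. The node receives radius $(1+\delta)r(s)$, which covers its region. All regions have diameter at most $\Delta:=3\rho\delta^{-1/k}$.

Let $I_j:=((j-1)\delta,j\delta]$, and place the node in \emph{group} $j$ if $s\in I_{j+1}$. A node $(x,s)$ of group $j$ is \emph{eligible} for a demand $(y,t)$ in two cases:
\begin{enumerate}
\item[(i)] $t\in I_j$, and $y$ lies in the cell of $x$;
\item[(ii)] $t>s$, and $y\in U(x,s)$.
\end{enumerate}
Each demand is matched to the eligible unmatched core node with the smallest release time. If there is none, it is passed to the reserve. Most core nodes are matched under (i), which keeps the flow between cells small. Case (ii) lets the others use their whole region for the rest of the horizon.

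\begin{lemma}\label{lem:flow}
This matching of the core is conservative.
\end{lemma}

The ball of a core node receives no demand after its release with probability $e^{-\Lambda}$. The main step is to show that competition from earlier nodes hardly changes this exponent.

\begin{lemma}[Competition bound]\label{lem:competition}
The expected number of unmatched core nodes is at most $C_\delta e^{-(1-\delta)^3\Lambda}n$.
\end{lemma}

The proof tracks how far into the future the demand at each location is claimed by earlier nodes. The exponential of a weighted $L^2$ norm of this backlog is nearly a supermartingale, because of the following inequality. Its three terms account for new claims, the growth of the radii, and the passage of time, respectively.

\begin{lemma}[Erosion inequality]\label{lem:erosion}
Let $k\ge2$, $r>0$ and $F\ge1$. Let $f:\mathbb R^k\to[0,F]$ be Borel, with bounded support and $\int f^2<\kappa_kr^k$. Put $g(x):=\inf_{B(x,r)}f$. Then $g<1$ and
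\[
 \int\frac{g}{1-g}+\frac1{2F}\int f^2\le\int f.
\]
\end{lemma}

The core contributes at most $(1+\delta)\int_0^1r(s)\,ds=(1+\delta)\frac k{k-1}\rho$ to the mean radius. With the reserve, the mean radius is less than
\[
 \Big(\frac k{k-1}+C\delta^{1-2/k}\Big)\rho.
\]
Choose $\rho$ so that this expression equals $b$. Lemmas~\ref{lem:poisson}--\ref{lem:competition} give
\[
 \limsup_{n\to\infty}\LOSS_n^{\on}(b)\le C_\delta\exp\big(-(1-\delta)^3\kappa_k\rho^k\big).
\]
Taking $\delta$ small and then $b$ large proves the upper bound in~\eqref{eq:on}.

\subsection{The hindsight benchmark}

For $a>0$, at least $an/(1+a)$ supply nodes have radius at most $(1+a)b$. Each is isolated with probability at least $(1-\kappa_k(1+a)^kb^k/n)_+^n$. Taking $a$ small and then $b$ large proves the lower bound in~\eqref{eq:off}. For the upper bound we change the core.

\begin{lemma}\label{lem:hindsight}
A core of intensity $1-\delta$ and common radius $(1+2\delta)\rho$ has a conservative matching, chosen in hindsight, that leaves at most $(C_\delta e^{-(1-\delta)\Lambda}+o(1))n$ core nodes unmatched in expectation.
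\end{lemma}

With the reserve, the mean radius is now less than $(1+C\delta^{1-2/k})\rho$. Choosing $\rho$ and $\delta$ as before proves~\eqref{eq:off}, and Theorem~\ref{thm:pareto} follows.

\section{Proof of the planar allocation theorem}\label{sec:plane}

Let $k=2$. We use two known results about independent uniform points in the unit square.
\begin{enumerate}
\item[(F1)] With probability $1-O(m^{-2})$, the uniform law can be coupled with the empirical law of $m$ points so that coupled points are within distance $Cm^{-1/2}(\log m)^{3/4}$. This is the theorem of Leighton and Shor~\cite{LS}, in the form of~\cite[Theorem~1.1]{GS}.
\item[(F2)] Take two samples of size $m$, and allow a point of the first to be matched only to a point of the second above it and to its right. For large $m$, a maximum matching leaves at least $c\sqrt m(\log m)^{3/4}$ points unmatched in expectation~\cite{Shor,RT}.
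\end{enumerate}

\subsection{A heavy tail attains the planar exponent}\label{sec:plane-upper}

The reserve of Lemma~\ref{lem:reserve} is too expensive in the plane, because its cubes must absorb the imbalance between supply and demand. We remove this imbalance by first moving each demand, in the platform's records only, to a supply location.

Let $p$ be a large integer and $N:=4^p$. In the Poisson market, give a node \emph{class} $j\in\{0,\dots,p\}$ with probability $2^{-j-1}$, and class $\infty$ otherwise. Class $j\le p$ receives radius $C_12^{j/2}p^{3/4}$, for a constant $C_1$ fixed below. Class $\infty$ receives radius zero. The mean radius is less than $2C_1p^{3/4}$.

Tile $H_n$, apart from area $o(n)$, by square blocks of area $A:=N+N^{3/4}$. By Chebyshev's inequality, a block has at least $N$ supply nodes and $N$ demands with probability $1-O(N^{-1/2})$. In each block we use $N$ randomly chosen supply nodes and the first $N$ demands. Discounting the other nodes and the exceptional blocks costs a fraction $O(N^{-1/4})$. It remains to treat one block with $N$ independent uniform nodes on each side.

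\paragraph{Moving the demands.}
Call the supply locations \emph{sites}. When $m$ sites are unused, couple the uniform law on the block with their empirical law so as to minimize the largest displacement. Move the next demand to a site according to this coupling. Call this site $X_m$, and mark it as used. The supply node at $X_m$ is not matched by this step.

Given the supply data and the past, each unused site is chosen with probability $1/m$. The sites are therefore used in a uniformly random order, independent of the supply data, and $X_1,\dots,X_N$ are independent and uniform. By (F1) and a union bound, with probability $1-O(N^{-1/2})$,
\begin{equation}\label{eq:move}
 \text{the demand moved to $X_m$ travels at most }C\sqrt{N/m}\;p^{3/4}\quad\text{for all }m>\sqrt N/8.
\end{equation}

\paragraph{Choosing the supply node.}
For $0\le j\le p$, let $\mathcal P_j$ be the dyadic partition of the block whose squares $K$ satisfy
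\[
 100\,p\,2^j\le N|K|/A<400\,p\,2^j.
\]
These partitions are nested. A node of class $j$ is eligible for the demand at $X_m$ if it lies in the same square of $\mathcal P_j$ as $X_m$ and $m>2^{-j-3}N$. Assign each demand to an eligible unassigned node of the lowest class, if there is one.

\begin{lemma}\label{lem:exact}
With probability $1-O(1/N)$, every node of finite class is assigned a demand.
\end{lemma}

On the event~\eqref{eq:move}, a demand assigned to class $j$ lies within distance $C2^{j/2}p^{3/4}+C2^{j/2}p^{1/2}$ of its supply node. For $C_1$ large, every assignment is then a valid match. Off this event, we discard invalid assignments. Class $\infty$ has probability less than $N^{-1/2}$, so the total loss is $O(N^{-1/4})=O(2^{-p/2})$. Take the largest $p$ with $2C_1p^{3/4}\le b$. Lemma~\ref{lem:poisson} gives the upper bound in Theorem~\ref{thm:plane}.

\subsection{No allocation improves the exponent}

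Fix any allocation with budget $nb$. We may hand out its radii by an independent uniform permutation, since this does not change the loss. Let $L$ be a large integer, and tile $H_n$, apart from area $o(n)$, by squares of side $L$.

In each square $K$, choose a finite union $A_K$ of upper-right quadrants of $K$ that maximizes the number of supply nodes minus the number of demand nodes it contains. The choice uses the locations only. The two node counts in $K$ differ from $L^2$ by $O(L)$ in expectation, and adding or removing a node changes the maximum by at most one. By (F2) and the deficiency form of Hall's theorem, the expected excess of supply in $A_K$ is at least $cL(\log L)^{3/4}$.

Divide $K$ into grid squares of side $a\in[\sqrt{\log L},2\sqrt{\log L}]$, and let $M_K$ be the largest supply count in a grid square. Exponential moments give $\E M_K\le\log(L^2)+(e-1)a^2\le Ca^2$. If $A_K$ is nonempty, its boundary is a closed curve of length at most $4L$. So for every $r\ge0$, at most $CL(r+a)M_K/a^2$ supply nodes of $K$ lie within distance $r$ of that boundary. This bound is affine in $r$. Averaging over the permutation and then over the locations, at most $CL(b+a)$ nodes of $A_K$ can reach outside $A_K$, in expectation.

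All other supply nodes of $A_K$ can serve only demand in $A_K$. Summing over the squares,
\[
 \liminf_{n\to\infty}\LOSS_n^{\off}(b)\ge\frac{c(\log L)^{3/4}-C(b+\sqrt{\log L})}{L}.
\]
Take $L=\lceil\exp(C_2b^{4/3})\rceil$ with $C_2$ large. The numerator exceeds one for large $b$, which completes the proof of Theorem~\ref{thm:plane}.

\appendix

\section{Supplemental proofs for the Pareto allocation theorem}\label{app:pareto}

\subsection{Proof of Lemma~\ref{lem:deadline}}

Condition on the history before the last $m$ demands. At least $m$ supply nodes are unmatched, and at least $m-j+1$ of them have radius at most $r_j^\downarrow$. The remaining demands are independent of this history. Each such node is therefore compatible with none of them with probability at least $(1-\kappa_k(r_j^\downarrow)^k/n)_+^m$. Summing over these nodes proves the lemma.

\subsection{Proof of Lemma~\ref{lem:poisson}}

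Give the $n$ real supply nodes independent marks, and draw independent Poisson variables $N_S,N_D$ of mean $n$. Use the first $N_S$ supply nodes and the first $N_D$ demands, appending simulated nodes if needed. Assign the demands the order statistics of $N_D$ uniform times, and simulate the demand outside $H_n$. This produces the Poisson market, and can be done online. Run the policy and keep the matches between real nodes.

In expectation, $O(\sqrt n)$ matches involve appended nodes. Since radii are bounded, $o(n)$ involve demand outside $H_n$. The expected loss is thus at most $\varepsilon+o(1)$. The total radius is at most $nb$ with probability $1-o(1)$, so some fixed realization of the marks respects the budget and has loss at most $\varepsilon+o(1)$. Add any unspent budget to one node. The same argument applies in hindsight.

\subsection{Proof of Lemma~\ref{lem:reserve}}

Let $u_i:=q2^{-i}$ for $1\le i\le\lceil2\Lambda\rceil$. Split the non-core nodes at random into levels, with level $i$ of intensity $u_i$. The nodes left over have intensity at most $e^{-\Lambda}$ and receive radius zero. Let $L_i$ be the smallest power-of-two multiple of the cell side with
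\[
 L_i\ge\max\Big\{\rho,\ \Big(\frac{64\Lambda}{u_i^2}\Big)^{1/k},\ \frac1{\Lambda u_i}\Big\}.
\]
Group the cells into nested grids of cubes of sides $L_i$. A level-$i$ node receives radius $\sqrt kL_i$ and serves only its own cube of side $L_i$. Since $k\ge3$ and $\Lambda$ is large,
\[
 \sum_iu_i\sqrt kL_i\le C\big(q\rho+q^{1-2/k}\rho+1\big)\le C\delta^{1-2/k}\rho.
\]
Match each demand left by the core to an unmatched node of the lowest level whose cube contains it, if there is one.

Fix a level $i$ and one of its cubes $K$, and write $u=u_i$. Let $D_K$ count the demands in $K$, and let $S_K$ count the nodes in $K$ that are in the core or have level at most $i$. Suppose that a level-$i$ node of $K$ stays unmatched. Then every demand in $K$ is matched to the core, or to a node of level at most $i$, which lies in $K$. By~\eqref{eq:conservative},
\begin{equation}\label{eq:failure}
 D_K-S_K\le Y_K.
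\end{equation}

If $S,D$ are independent Poisson variables with $\E D=\mu$ and $\E S\le(1-\lambda)\mu$, where $0\le\lambda\le1$, then
\begin{equation}\label{eq:mgf}
 \E e^{t(S-D)}\le\exp\big(\mu(-\lambda t+2t^2)\big),\qquad 0\le t\le1.
\end{equation}
We have $\E D_K=|K|$ and $\E S_K\le(1-u)|K|$. Taking $\lambda=u$ and $t=u/8$ gives
\[
 \Prob\big(D_K-S_K\le u|K|/2\big)\le e^{-u^2|K|/32}\le e^{-2\Lambda}.
\]
For each term of $Y_K$, taking $\lambda=\delta$ and $t=\delta/4$ gives $\E e^{\delta(S-D)_+/4}\le1+e^{-\delta^3v/8}$. Hence
\[
 \Prob\big(Y_K\ge u|K|/2\big)
 \le\exp\Big(-\frac{\delta u|K|}8+C_\delta L_i^{k-1}e^{-\delta^3v/8}\Big)
 \le e^{-\delta u|K|/16}\le e^{-2\Lambda}.
\]
The second inequality uses $L_i^{k-1}\le\Lambda u|K|$ and $v=c_\delta\Lambda$. The third uses $u\le2\delta$.

So~\eqref{eq:failure} has probability at most $2e^{-2\Lambda}$. The number of level-$i$ nodes in $K$ has second moment at most $2(u|K|)^2$. By Cauchy--Schwarz, at most $2u|K|e^{-\Lambda}$ of them are unmatched in expectation. Summing over the levels and the cubes that meet $H_n$, and adding the nodes of radius zero, proves the lemma.

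\subsection{Proof of Lemma~\ref{lem:flow}}

Call a core node \emph{late} if it is not matched under (i). For a cell $c$, let $S_{c,j}$ count its nodes of group $j$, and let $G_{c,j}$ count the late ones among them. Let $D_{c,j}$ count the demands in $c\times I_j$, and let $E_{c,j}$ count those matched under (ii). These are matched to late nodes of groups smaller than $j$.

If $G_{c,j}>0$, then every demand in $c\times I_j$ is matched to the core, so $D_{c,j}=S_{c,j}-G_{c,j}+E_{c,j}$. In all cases,
\[
 G_{c,j}\le(S_{c,j}-D_{c,j})_++E_{c,j}.
\]
We can therefore give all but at most $(S_{c,j}-D_{c,j})_+$ of these $G_{c,j}$ nodes distinct \emph{parents}, chosen among the late nodes matched to a demand in $c\times I_j$. A node has at most one child, and the child is in a larger group. The late nodes thus split into chains $x_1,\dots,x_m$ with $m\le J$. In each chain, $x_1$ has no parent, and for $i<m$ the demand matched to $x_i$ lies in the cell of $x_{i+1}$.

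The left side of~\eqref{eq:conservative} equals
\[
 S_{\rm core}(K)+\#\{\text{late nodes matched to a demand in }K\}-\#\{\text{late nodes in }K\}.
\]
Since $K$ is a union of cells, the contribution of a chain to the last two terms telescopes to
\[
 \mathbf 1\{x_m\text{ is matched to a demand in }K\}-\mathbf 1\{x_1\in K\}.
\]
This is positive only if $x_1$ lies outside $K$ and within distance $J\Delta$ of it. So~\eqref{eq:conservative} holds with $Y_K=\sum(S_{c,j}-D_{c,j})_+$, summed over all groups and all cells outside $K$ within that distance. There are at most $C_\delta(L/\rho)^{k-1}\le C_\delta L^{k-1}$ terms. They are independent, with $\E D_{c,j}=\delta v$ and $\E S_{c,j}\le(1-\delta)\delta v$.

\subsection{Proof of Lemma~\ref{lem:competition}}

\paragraph{A backlog process.}
Process the core nodes in increasing order of release time. Maintain a function $h_s:\mathbb R^k\to[0,1]$ that is constant on cells, starting from $h_\delta=0$. At the node $(x,s)$, search for the earliest demand $(y,t)$ with
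\[
 y\in U(x,s),\qquad t>\max\{s,h_{s-}(y)\}.
\]
Let $\tau$ be its arrival time, with $\tau=1$ if the search fails. Replace $h$ by $\max\{h,\tau\}$ on $U(x,s)$.

We claim that no demand with $t>\max\{s,h_s(y)\}$ is matched to a core node released by time $s$, and that each node whose search succeeds is matched. Assume this for the nodes before $(x,s)$. If the search succeeds, no earlier node takes the demand found. Since $(x,s)$ has priority over all later nodes, it is matched by time $\tau$. Whether or not the search succeeds, any demand it takes lies in $U(x,s)\times[0,\tau]$. The claim follows by induction.

Define the backlog $\zeta_s:=(h_s-s)_+\in[0,1-s]$. Between release times, it decreases at unit speed wherever it is positive. Demand arrivals in distinct cells are independent Poisson processes, and the searches up to $s$ reveal nothing about arrivals after $\max\{s,h_s\}$. At a release, $\zeta$ is therefore replaced on $U=U(x,s)$ by $\max\{\zeta,z^*\}$, where $z^*=\tau-s$ satisfies
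\begin{equation}\label{eq:fill}
 a(z^*)=\min\{\xi,a(1-s)\},\qquad a(z):=\int_U(z-\zeta)_+.
\end{equation}
Here $\xi$ is a mean-one exponential variable, independent of the past and of $(x,s)$.

By the Mecke formula, it suffices to bound the probability $\pi_0$ that the search fails for a node added at a fixed point $(x_0,s_0)$. This node does not affect earlier searches. Let $B_0:=B(x_0,r(s_0))$, and let $\zeta_{s_0}$ be the backlog before its search. Since $(1-s_0)|B_0|=\Lambda$,
\begin{equation}\label{eq:pi}
 \pi_0\le\E\exp\Big(-\Lambda+\int_{B_0}\zeta_{s_0}\Big).
\end{equation}

\paragraph{The potential.}
For $\delta\le s\le s_0$, define
\[
 W(y):=V(s_0)(1-\delta)^{\operatorname{dist}(y,B_0)/\Delta},\qquad
 \omega_s:=\min\{V(s),W\},\qquad
 Z_s:=\Big((\delta\Lambda)^2+\int\omega_s\zeta_s^2\Big)^{1/2}.
\]
We have $\int W\le C_\delta\Lambda^2$. On any region, the infimum $\omega^-$ and supremum $\omega^+$ of $\omega_s$ satisfy $\omega^-\ge(1-\delta)\omega^+$. Since $\omega_{s_0}=|B_0|$ on $B_0$, Cauchy--Schwarz and $\zeta_{s_0}\le1-s_0$ give
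\begin{equation}\label{eq:cs}
 \int_{B_0}\zeta_{s_0}\le\min\{Z_{s_0},\Lambda\}.
\end{equation}

Let $\theta:=(1-\delta)^2$. We bound the drift of $e^{\theta Z_s}$ at a state with $Z=Z_s<\Lambda$. Put
\[
 f:=\frac{\omega_s\zeta_s}{Z},\qquad F:=\frac{\Lambda}{Z}>1,\qquad g(x):=\inf_{B(x,r(s))}f.
\]
Then $f$ has bounded support, $f\le V(s)(1-s)/Z=F$, and $\int f^2\le V(s)Z^{-2}\int\omega_s\zeta_s^2<V(s)$. So Lemma~\ref{lem:erosion} applies with $r=r(s)$.

\paragraph{Between releases.}
The Pareto profile satisfies $V'=V^2/\Lambda$, so $\partial_s\omega_s\le\omega_s^2/\Lambda$. Therefore
\begin{equation}\label{eq:drift}
 \frac{dZ_s}{ds}=\frac1Z\Big(-\int\omega_s\zeta_s+\frac12\int(\partial_s\omega_s)\zeta_s^2\Big)\le-\int f+\frac1{2F}\int f^2.
\end{equation}

\paragraph{At a release.}
Consider a node released at $x$, with region $U$. Let $Z(z)$ be the potential after $\zeta$ is replaced by $\max\{\zeta,z\}$ on $U$. For almost every $z$,
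\[
 Z'(z)=\frac z{Z(z)}\int_{U\cap\{\zeta<z\}}\omega_s\le\frac{z\,\omega^+}{Z(z)}\,a'(z).
\]
We bound the coefficient of $a'(z)$ in two ways. First, $|U|\ge V(s)\ge\omega^-$ gives $Z(z)\ge z\omega^-$, so the coefficient is at most $1/(1-\delta)$. Second, $\zeta$ attains its minimum over $U$ on a whole cell, so~\eqref{eq:fill} gives $z^*\le\min_U\zeta+\xi/v$. Also $Z(z)\ge Z\ge\delta\Lambda$ and $\omega^-\min_U\zeta\le Zg(x)$. For $z\le z^*$, the coefficient is therefore at most $g(x)/(1-\delta)+\omega^+\xi/(v\delta\Lambda)$.

Integrating over $z\le z^*$ and using $a(z^*)\le\xi$, the jump $Q:=\theta(Z(z^*)-Z)$ satisfies
\[
 Q\le\min\Big\{(1-\delta)\xi,\ \ (1-\delta)g(x)\xi+\frac{\omega^+\xi^2}{v\delta\Lambda}\Big\}.
\]
Apply $e^Q\le e^{Q'}+(Q-Q')_+e^Q$ with $Q'=(1-\delta)g(x)\xi$. Since $\E[\xi^2e^{(1-\delta)\xi}]=2/\delta^3$,
\[
 \E e^Q-1\le\frac{(1-\delta)g(x)}{1-(1-\delta)g(x)}+\frac{2\omega^+}{\delta^4v\Lambda}
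 \le(1-\delta)\frac{g(x)}{1-g(x)}+C_\delta\frac{W(x)}{\Lambda^2}.
\]

\paragraph{Conclusion.}
Releases have intensity at most $1-\delta$. Integrate the last bound over $x$ and combine it with~\eqref{eq:drift}. While $Z_s<\Lambda$, the drift of $e^{\theta Z_s}$ divided by $e^{\theta Z_s}$ is at most
\[
 \theta\Big(-\int f+\frac1{2F}\int f^2+\int\frac g{1-g}\Big)+C_\delta\le C_\delta,
\]
by Lemma~\ref{lem:erosion}. Let $T$ be the first time with $Z_s\ge\Lambda$, or $s_0$ if there is none. The process $Z$ is bounded, has finite jump rate, and starts at $\delta\Lambda$. Optional stopping for the supermartingale $\exp(\theta Z_{s\wedge T}-C_\delta(s\wedge T))$ gives
\[
 \E e^{\theta\min\{Z_{s_0},\Lambda\}}\le\E e^{\theta Z_T}\le C_\delta e^{\theta\delta\Lambda}.
\]
By~\eqref{eq:pi}, \eqref{eq:cs} and $\theta\le1$,
\[
 \pi_0\le\E\exp\big(\theta(\min\{Z_{s_0},\Lambda\}-\Lambda)\big)\le C_\delta e^{-(1-\delta)^3\Lambda}.
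\]
This bound is uniform in $(x_0,s_0)$ and $n$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:erosion}}

Raise the Brunn--Minkowski inequality to the power $k/2\ge1$. For every nonempty bounded Borel set $A$, this gives
\begin{equation}\label{eq:bm}
 \sqrt{|A+B(0,r)|}\ge\sqrt{|A|}+\sqrt{\kappa_kr^k}.
\end{equation}
By scaling, assume $\kappa_kr^k=1$. Then $g^2\le\int f^2<1$. The function $g$ is Borel, since each set $\{g<a\}$ is open. For $a>0$, define
\[
 m(a):=|\{f>a\}|,\qquad w(a):=|\{g>a\}|,\qquad I(a):=\int_0^a2t\,m(t)\,dt.
\]
Then $\int f=\int_0^Fm(a)\,da$ and $\int g/(1-g)=\int_0^1w(a)(1-a)^{-2}\,da$. Since $m$ is nonincreasing,
\[
 a^2m(a)\le I(a)\le I(F)=\int f^2<1.
\]
Let $a_0:=\sup\{a>0:m(a)\ge1\}$, with $a_0=0$ if this set is empty. Then $a_0<1$. Moreover, $\{g>a\}+B(0,r)\subseteq\{f>a\}$. By~\eqref{eq:bm}, we have $w=0$ for $a>a_0$, and $\sqrt w\le\sqrt m-1$ for $a<a_0$.

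For $0<a<a_0$, it follows that
\[
 \sqrt m-\frac{\sqrt w}{1-a}\ge\frac{1-a\sqrt m}{1-a}\ge1-a\sqrt m>0.
\]
Multiply by $\sqrt m+\sqrt w/(1-a)\ge\sqrt m$. Since $(\sqrt I)'=am/\sqrt I\le\sqrt m$ almost everywhere,
\[
 m-\frac w{(1-a)^2}\ge\sqrt m-am\ge(\sqrt I)'-\frac{I'}2.
\]
For $a_0<a<F$, we have $m\ge I'/(2F)$ almost everywhere. Integrating over both ranges,
\[
 \int f-\int\frac g{1-g}\ge\sqrt{I(a_0)}-\frac{I(a_0)}2+\frac{I(F)-I(a_0)}{2F}\ge\frac{I(F)}{2F}.
\]
The last step uses $\sqrt{I(a_0)}\ge I(a_0)$ and $F\ge1$.

\subsection{Proof of Lemma~\ref{lem:hindsight}}

We use augmenting paths of bounded length, as in~\cite{EL}. For a union of cells $T$, let $T^+$ be the union of the cells that meet $T+B(0,\rho)$. Let $S(T)$ and $D(T)$ count core nodes and demands in $T$. Join each core node in a cell $c$ to all demands in $c^+$. Radius $(1+2\delta)\rho$ suffices for this.

The number of cells within distance $3M\rho$ of a given cell grows polynomially in $M$ and does not depend on $\Lambda$. Choose an integer $M=M(k,\delta)$ for which this number is less than $(1-\delta)^{-(M-1)}$. First match as many pairs as possible inside each cell. Then augment along paths with at most $M$ supply nodes until no such path remains.

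Each augmentation starts from a different initially unmatched supply node, and adds one matched demand within distance $3M\rho$ of it. A cell $c$ initially has $(S(c)-D(c))_+$ unmatched supply nodes. Hence~\eqref{eq:conservative} holds with $Y_K=\sum_c(S(c)-D(c))_+$, summed over the cells outside $K$ within distance $3M\rho$ of it. The matching is therefore conservative.

Suppose that a node $x$ in a cell $c_0$ remains unmatched. Let $T_i$ be the union of the cells containing a supply node that is reachable from $x$ by an alternating path with at most $i$ supply nodes. Thus $T_1=c_0$. Nodes in the same cell have the same neighbors. So for $i<M$, every demand in $T_i^+$ is matched to a node in $T_{i+1}$. By the choice of $M$, some $i<M$ satisfies
\[
 (1-\delta)|T_{i+1}|\le|T_i|\qquad\text{and}\qquad S(T_{i+1})\ge D(T_i^+).
\]

There are at most $C_\delta$ possible pairs $(T,T')$ of values for $(T_i,T_{i+1})$. Fix one with $(1-\delta)|T'|\le|T|$. The counts $S(T')$ and $D(T^+)$ are independent Poisson variables, with $\E S(T')\le|T|$ and $\E D(T^+)=|T^+|$. With $z=\sqrt{|T^+|/|T|}$, inequality~\eqref{eq:bm} gives
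\[
 \Prob\big(S(T')\ge D(T^+)\big)\le\E z^{S(T')-D(T^+)}\le\exp\Big(-\big(\sqrt{|T^+|}-\sqrt{|T|}\big)^2\Big)\le e^{-\Lambda}.
\]
So $c_0$ contains an unmatched core node with probability at most $C_\delta e^{-\Lambda}$. Since $(\E S(c_0)^J)^{1/J}\le C_\delta v$, H\"older's inequality bounds their expected number by $C_\delta ve^{-(1-\delta)\Lambda}$. Summing over the cells that meet $H_n$ proves the lemma.

\section{Supplemental proof for the planar allocation theorem}

\subsection{Proof of Lemma~\ref{lem:exact}}

Fix $j\le p$ and $K\in\mathcal P_j$. Define
\[
 P:=\#\{m\le2^{-j-3}N:X_m\in K\},\qquad P':=\#\{\text{nodes in $K$ of class greater than }j\}.
\]
Suppose that a node of class $j$ in $K$ is never assigned. Then each demand with $X_m\in K$ and $m>2^{-j-3}N$ is assigned to a node of class at most $j$. That node lies in $K$, because the partitions are nested. There are therefore fewer such demands than nodes of class at most $j$ in $K$. Every site is used exactly once, so $K$ contains equally many moved demands and supply nodes. Taking complements gives $P>P'$.

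The count $P'$ is binomial with mean $\mu=2^{-j-1}N|K|/A\ge50p$. The count $P$ is binomial with mean at most $\mu/4$. By Chernoff's bounds,
\[
 \Prob(P>P')\le\Prob(P\ge\mu/2)+\Prob(P'\le\mu/2)\le2e^{-\mu/12}\le2N^{-2}.
\]
There are at most $N$ pairs $(j,K)$, so a union bound proves the lemma.

\end{document}
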